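# Minimum size globally rigid subgraphs: the approximation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A graph is globally rigid in $\mathbb R^d$ if, whenever its vertices are placed generically in $\mathbb R^d$, the lengths of its edges determine all the remaining distances. We study the problem of finding a globally rigid spanning subgraph with the fewest edges in a given globally rigid graph. Jordán and Mihálykó gave a $\frac32$-approximation algorithm for $d=2$, and their greedy method is now known to have ratio $1+1/d$ in $\mathbb R^d$.

We determine how far this can be improved, up to a constant factor in the error term. There is an absolute constant $c>0$ such that, for every fixed $d\ge2$, the problem is NP-hard to approximate within $1+c/d^2$. We match this bound by a randomized polynomial time $(1+13/d^2)$-approximation algorithm. For metric costs on a complete graph we prove the larger lower bound $1+c/d$.

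## 1 Introduction

A *framework* $(G,p)$ in $\mathbb R^d$ consists of a graph $G=(V,E)$ and a point $p_v\in\mathbb R^d$ for each $v\in V$. It is *globally rigid* if every framework $(G,q)$ in $\mathbb R^d$ with the same edge lengths is an image of $(G,p)$ under an isometry. It is *generic* if the coordinates of its points are algebraically independent over the rationals. By theorems of Connelly [2] and of Gortler, Healy and Thurston [8], either all generic frameworks on $G$ in $\mathbb R^d$ are globally rigid or none of them is. In the first case the graph $G$ is called *globally rigid in $\mathbb R^d$*.

### 1.1 The minimum size globally rigid spanning subgraph problem

Jordán and Mihálykó [10] introduced the problem of finding a cheapest globally rigid spanning subgraph of a graph with edge costs. They studied two versions. In the *minimum size* version all costs are equal. In the *metric* version the graph is complete and the costs obey the triangle inequality.

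Our main result is that the best polynomial time approximation ratio for the minimum size version is $1+\Theta(1/d^2)$, if randomized algorithms are allowed and NP $\ne$ RP.

The lower bound $1+c/d^2$ is proved in Section 3, together with the lower bound $1+c/d$ for the metric version. Both hold for every fixed $d\ge2$, and also with redundant rigidity in place of global rigidity. In particular, none of these problems has a polynomial time approximation scheme in the plane, unless P = NP.

Most of the work goes into showing that the exponent $2$ is correct. Section 4 describes the edges of a globally rigid graph that cannot be deleted. In Section 5 we use this to obtain a randomized algorithm with ratio $1+\frac{6}{d(d-7)}$ for $d\ge8$. This improves on $1+1/d$ for $d\ge14$. No combinatorial characterization of global rigidity is needed.

### 1.2 Previous work

For $d=1$ global rigidity means 2-connectivity, and the minimum size problem is APX-hard [4]. For $d=2$ it was shown in [10] that deleting edges greedily gives ratio $\frac32$. The same paper gives ratio $2$ for the metric version in the plane and ratio $O(d)$ in $\mathbb R^d$. Its hardness results concern exact optimization, and we know of no earlier lower bound on the approximation ratio of these two versions for $d\ge2$. For arbitrary costs in the plane, Jordán and Villányi [11] found a 5-approximation algorithm.

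Garamvölgyi and Jordán [7] proved that a minimally globally rigid graph on $n\ge d+2$ vertices has at most $(d+1)n-\binom{d+2}2$ edges. Hence greedy deletion has ratio $1+1/d$. It does no better, since on a large complete graph it may stop at $K_{d+1,n-d-1}$. As a by-product we close the gap between their bound and this example (Corollary 4.3).

There are parallels in graph connectivity. The threshold for smallest $k$-edge-connected spanning subgraphs of multigraphs is $1+\Theta(1/k)$ [6]. Our algorithm protects a well chosen edge set and then deletes other edges greedily, a scheme used by Cheriyan and Thurimella [1] for $k$-connectivity.

### 1.3 Motivation and applications

In network localization each edge stands for a distance that has to be measured. Rigidity alone requires $dn-\binom{d+1}2$ measurements, so the real question is how many more are needed to make the solution unique. This overhead can be as small as $1$ or nearly as large as $n$, and greedy deletion may confuse the two extremes. We show that a randomized algorithm can minimize it up to an additive error of order $n/d$, and that for a small enough constant factor in this error the task becomes NP-hard.

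## 2 Rigid and globally rigid graphs

Throughout, $d\ge2$, $D=\binom{d+1}2$, and $p$ is generic. For a vertex set $X$ of a graph $G$, let $E_G(X)$ be the set of edges with at least one end in $X$, and put $e_G(X)=|E_G(X)|$. The set of neighbours of $X$ outside $X$ is $N_G(X)$.

The *rigidity matrix* $R(G,p)$ has $d$ columns for each vertex and a row $R_{uv}$ for each edge $uv$. This row contains $p_u-p_v$ in the columns of $u$, $p_v-p_u$ in the columns of $v$, and zeros elsewhere. We write $r(G)$ for its rank and $\nu(G)=|E|-r(G)$ for the *nullity* of $G$. Some auxiliary graphs will have parallel edges, which give repeated rows.

The vectors $\psi:V\to\mathbb R^d$ in the kernel of $R(G,p)$ are the *motions* of $G$. Those of the form $\psi_v=Ap_v+b$, with $A$ skew-symmetric, are *trivial*. A graph on $n\ge d+1$ vertices is *rigid* if all its motions are trivial, that is, if $r(G)=dn-D$. In this case
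$$|E|=dn-D+\nu(G).\tag{1}$$
It is *redundantly rigid* if it stays rigid after the deletion of any one edge. Such a graph has $\nu(G)\ge1$.

A weighting $\omega\in\mathbb R^E$ is *in equilibrium at $u$* if $\sum_{v:uv\in E}\omega_{uv}(p_u-p_v)=0$. It is a *stress* if this holds at every vertex. The stresses form a space $S(G)$ of dimension $\nu(G)$. In a simple graph, a vertex that meets the support of a stress meets it in at least $d+1$ edges.

The *stress matrix* $\Omega$ is the Laplacian of $G$ with edge weights $\omega$. Its kernel contains the $(d+1)$-dimensional space $\mathcal A\subseteq\mathbb R^V$ of affine functions of $p$.

**Theorem 2.1.** [9] A globally rigid graph on at least $d+2$ vertices is $(d+1)$-connected and redundantly rigid.

**Theorem 2.2.** [2, 8] A graph on at least $d+2$ vertices is globally rigid if and only if it has a stress with $\ker\Omega=\mathcal A$.

*Coning* adds a new vertex adjacent to all the old ones. A *1-extension* deletes an edge $xy$ and adds a new vertex adjacent to $x$, $y$ and $d-1$ further vertices.

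**Theorem 2.3.** [2, 3] The cone of a graph that is globally rigid in $\mathbb R^{d-1}$ is globally rigid in $\mathbb R^d$. A 1-extension of a globally rigid graph on at least $d+2$ vertices is globally rigid.

We also need two standard facts.

**Lemma 2.4.** Let $H=(V,E)$ be redundantly rigid, and let $X\subseteq V$ be non-empty with $|V-X|\ge d$. Then the columns of $X$ in $R(H,p)$ are independent, and $e_H(X)\ge d|X|+1$.

*Proof.* A trivial motion that vanishes at $d$ generic points is zero. So the columns of $X$ are independent in the rigidity matrix of every rigid graph on $V$. Apply this to $H$, and to $H-e$ for some $e\in E_H(X)$. ∎

**Lemma 2.5.** If $\omega$ is a stress and $\psi$ is a motion of $G$, then each of the $d$ coordinate functions of $\psi$ lies in $\ker\Omega$.

*Proof.* Let $q:V\to\mathbb R^d$. The rank of $R(G,p+tq)$ is constant for small $t$, so $\omega$ extends to a differentiable family $\omega(t)$ with $\omega(t)^TR(G,p+tq)=0$. Differentiate at $t=0$ and multiply by $\psi$. Since $R(G,p)\psi=0$, we get
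$$\sum_{uv\in E}\omega_{uv}(q_u-q_v)\cdot(\psi_u-\psi_v)=0.$$
As $q$ is arbitrary, $\Omega\psi=0$. ∎

### 2.1 Algorithms

By substituting random coordinates, one can compute $r(G)$ and test global rigidity in time polynomial in $n$ and $d$, with exponentially small error probability [8]. These are our only uses of randomness. In the analysis we assume that all such calls return the correct answer, so the guarantees hold with high probability.

## 3 Hardness of approximation

We reduce from the following problem. Its hardness comes from the PCP theorem and a reduction of Papadimitriou and Yannakakis. It is usually phrased in terms of the travelling salesman problem with distances one and two, on instances of optimum value $n$.

**Theorem 3.1.** [12, 13] There is a constant $\gamma>0$ for which the following task is NP-hard: given a Hamiltonian graph on $n\ge1/\gamma$ vertices, cover its vertex set by at most $\gamma n$ disjoint paths.

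Put $c=\gamma/16$.

**Lemma 3.2.** Let $J$ be a graph with $n$ vertices and at most $n+t$ edges, where $t\ge0$, and let $v_0\in V(J)$. Suppose that
$$e_J(X)\ge|X|+1\quad\text{for all non-empty }X\subseteq V(J)-v_0.\tag{2}$$
Then we can cover $V(J)$ by at most $5t+6$ disjoint paths in polynomial time.

*Proof.* By (2), every vertex other than $v_0$ has degree at least two, and no component avoiding $v_0$ is a cycle. Let $W$ consist of $v_0$ and the vertices of degree at least three. Then $\sum_{w\in W}(\deg(w)-2)\le2t$, so $|W|\le2t+3$.

Each component of $J-W$ is a path joined to $W$ by exactly two edges. Hence there are at most $\frac12\sum_{w\in W}\deg(w)\le t+|W|$ of them. Together with the vertices of $W$, taken as one-vertex paths, they form the required cover. ∎

The reductions in [10] use repeated coning, with the cone edges made cheaper than the others. Under uniform costs a solution may trade cone edges for other edges. We prevent this by replacing cone edges with vertices of degree $d+1$. This multiplies the number of vertices by $d$, which accounts for the second factor $d$ in the bound.

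**Theorem 3.3.** For every fixed $d\ge2$ it is NP-hard to approximate the minimum size globally rigid spanning subgraph problem in $\mathbb R^d$ within $1+c/d^2$. The same holds for redundant rigidity.

*Proof.* Let $G_0=(U,E_0)$ be a Hamiltonian graph on $n$ vertices. We may assume that $n$ is large in terms of $d$. Fix $v_0\in U$ and build $G$ from $G_0$ as follows.

- Add vertices $a_1,\dots,a_{d-1}$, and make $A=\{v_0,a_1,\dots,a_{d-1}\}$ a clique.
- For each $v\in U-v_0$ add vertices $w_{v,1},\dots,w_{v,d-1}$, each adjacent to $v$ and to all of $A$.

The graph $G$ has $dn$ vertices.

A Hamilton cycle of $G_0$ is globally rigid in $\mathbb R^1$. Cone it with $a_1,\dots,a_{d-1}$ in turn. Then perform a 1-extension on each edge $va_j$ with $v\in U-v_0$, using $w_{v,j}$ as the new vertex. By Theorem 2.3 we obtain a globally rigid spanning subgraph of $G$. Its size is
$$\beta=n+(d^2-1)(n-1)+\binom d2=d^2n-D+1.$$
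By (1), $\beta$ is the optimum for both global and redundant rigidity.

Now let $H$ be a redundantly rigid spanning subgraph of $G$ with at most $(1+c/d^2)\beta\le\beta+cn$ edges. By Lemma 2.4 it contains every edge of $G$ incident with a vertex $w_{v,j}$. Hence $J=H[U]$ has at most $n+cn+\binom d2$ edges.

Let $X\subseteq U-v_0$ be non-empty, and apply Lemma 2.4 to the set consisting of $X$ and all $w_{v,j}$ with $v\in X$. This set has $d|X|$ elements and avoids $A$, so
$$(d^2-1)|X|+e_J(X)\ge d^2|X|+1.$$
Thus (2) holds. Lemma 3.2 gives a cover of $G_0$ by at most $5cn+5\binom d2+6\le\gamma n$ disjoint paths. The theorem follows from Theorems 2.1 and 3.1. ∎

### 3.1 The metric case

With metric costs no extra vertices are needed. The next proof is a gap version of the reduction in [10, Theorem 7.1].

**Theorem 3.4.** For every fixed $d\ge2$ it is NP-hard to approximate the metric minimum cost globally rigid spanning subgraph problem in $\mathbb R^d$ within $1+c/d$. The same holds for redundant rigidity.

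*Proof.* Let $G_0$ and $v_0$ be as above, and take the complete graph on $U\cup\{a_1,\dots,a_{d-1}\}$. Give cost $1$ to the edges incident with some $a_j$, cost $\frac32$ to the edges of $E_0$, and cost $2$ to the rest. All costs lie in $[1,2]$, so they are metric. The repeated cone of a Hamilton cycle is globally rigid, and for large $n$ its cost is
$$\beta=\binom{d-1}2+(d-1)n+\tfrac32n\le(d+1)n.$$

Let $H$ be a redundantly rigid spanning subgraph of cost at most $(1+c/d)\beta\le\beta+\frac32cn$. Suppose that it omits $x$ edges of cost $1$ and uses $y$ edges of cost $2$, and that $J=H[U]$ has $n+t$ edges. By (1), $H$ has at least $dn+\binom{d-1}2$ edges, so $t\ge x$. The cost of $H$ is
$$\beta-x+\tfrac32t+\tfrac12y\ge\beta+\tfrac12(t+y).$$
Therefore $t+y\le3cn$.

For non-empty $X\subseteq U-v_0$, Lemma 2.4 gives $(d-1)|X|+e_J(X)\ge d|X|+1$, which is (2). Apply Lemma 3.2 to $J$ and discard the edges of cost $2$. This leaves a cover of $G_0$ by at most $5t+6+y\le15cn+6\le\gamma n$ disjoint paths. ∎

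## 4 Structural properties of globally rigid graphs

To show that Theorem 3.3 has the right order, we have to understand what stops greedy deletion. We shall see that a graph has two kinds of obstacles. Obstacles of the first kind are vertex sets that attain equality in Lemma 2.4, and they behave like 1-extensions. In the graphs produced by our algorithm there will be only $O(n/d)$ obstacles of the second kind.

### 4.1 The series classes of a globally rigid graph

We begin by bounding the number of degrees of freedom in terms of the kernel of a stress matrix.

**Lemma 4.1.** Let $J$ be a non-empty simple graph without isolated vertices, and let $\omega$ be a stress of $J$ that is non-zero on every edge. Put $f=d|V(J)|-D-r(J)$ and $s=\dim\ker\Omega-(d+1)$. Then
$$ds-f\ge\min\{f,\lfloor d/2\rfloor\}.$$

*Proof.* Every vertex of $J$ has degree at least $d+1$. For each pair $u,v\in V(J)$ consider the linear form
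$$\varepsilon_{uv}(\psi)=(p_u-p_v)\cdot(\psi_u-\psi_v)$$
on the space of motions of $J$. The common kernel of these forms consists of the trivial motions, so they span a space $\mathcal E$ of dimension $f$. Let $\mathcal E_v$ be the span of the forms $\varepsilon_{uv}$, $u\in V(J)$.

We claim that $\dim\mathcal E_v\le s$. Let $\psi$ be a motion and put $g(u)=p_u\cdot\psi_u$. For every edge $uw$ we have $\varepsilon_{uw}(\psi)=0$, and hence
$$g(w)-g(u)=p_u\cdot(\psi_w-\psi_u)+\psi_u\cdot(p_w-p_u).$$
Multiply by $\omega_{uw}$ and sum over the neighbours $w$ of $u$. The right hand side vanishes by Lemma 2.5 and equilibrium, so $g\in\ker\Omega$. It follows that the function
$$u\mapsto\varepsilon_{uv}(\psi)=g(u)-p_v\cdot\psi_u-\psi_v\cdot p_u+g(v)$$
lies in $\ker\Omega$. It vanishes at $v$ and at the neighbours of $v$. Since $\mathcal A\subseteq\ker\Omega$, vanishing at these vertices imposes at least $d+1$ independent conditions on $\ker\Omega$. So the linear map that sends $\psi$ to this function has rank at most $s$. This proves the claim.

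Let $j=\min\{f,\lfloor d/2\rfloor\}$. Choose $j$ pairs whose forms are independent, and let $\Lambda$ be the span of these forms. Choose a set $W$ of exactly $d$ vertices containing all the chosen pairs. The pairs that meet $W$ form a rigid graph, because it arises from $K_d$ by adding vertices of degree $d$. Hence $\mathcal E=\sum_{v\in W}\mathcal E_v$.

If $v$ lies in $j_v$ chosen pairs, then the image of $\mathcal E_v$ in $\mathcal E/\Lambda$ has dimension at most $s-j_v$. Therefore
$$f\le j+\sum_{v\in W}(s-j_v)=ds-j.\qquad∎$$

In the rest of this section $H=(V,E)$ is a globally rigid graph on $n\ge d+2$ vertices with $\nu(H)\ge2$, and $S=S(H)$.

By redundant rigidity, each edge $e$ defines a non-zero linear form $\omega\mapsto\omega_e$ on $S$. Two edges are *in series* if their forms are proportional. This partitions $E$ into *series classes*, whose number we denote by $\kappa$. For a class $C$, let $\omega_C$ be the form of one of its edges, and let $S_C$ be the hyperplane $\omega_C=0$. Thus $S_C=S(H-C)$.

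Following [7], we consider the determinant of the stress matrix as a polynomial. Fix a basis of $\mathbb R^V/\mathcal A$, and let $P(\omega)$ be the determinant of the quadratic form that $\Omega$ induces on this space. By Theorem 2.2, $P$ is a non-zero polynomial on $S$, of degree $n-d-1$. A change of basis multiplies it by a non-zero constant.

Let $m(C)$ be the multiplicity of $\omega_C$ as a factor of $P$, and define the *slack* of $C$ by
$$\sigma(C)=d\,m(C)+1-|C|.$$
Different classes give non-proportional forms, so $\sum_Cm(C)\le n-d-1$. With (1) this yields
$$\sum_C\sigma(C)\le d(n-d-1)+\kappa-|E|=\kappa-\nu(H)-D.\tag{3}$$

Call a non-empty set $Z\subseteq V$ *pendant* if

- $|V-Z|\ge d+2$ and $H[Z]$ is connected,
- $E_H(Z)$ is a series class with exactly $d|Z|+1$ edges, and
- the submatrix $\Omega[Z,Z]$ is non-singular for some stress of $H$.

Since series classes are disjoint, distinct pendant sets are disjoint and no edge of $H$ joins two of them. (Two pendant sets cannot give the same class $C$: the proof below shows that a pendant set with class $C$ is the set of all isolated vertices of $H-C$.)

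**Lemma 4.2.** Every series class $C$ has $\sigma(C)\ge0$, and at least one of the following holds:

(i) $C$ consists of one edge $e$, and $H-e$ is globally rigid,

(ii) $C=E_H(Z)$ for a pendant set $Z$,

(iii) $\sigma(C)\ge\lfloor d/2\rfloor$.

*Proof.* We have $S_C\neq\{0\}$, and no edge outside $C$ vanishes identically on $S_C$. So we can choose $\omega\in S_C$ that is non-zero on every edge outside $C$ and whose stress matrix has the largest rank attained on $S_C$.

Let $Z$ be the set of isolated vertices of $H-C$, and let $J=(V-Z,E-C)$. Then $J$ and $\omega$ satisfy the hypotheses of Lemma 4.1, and $|V-Z|\ge d+2$. Let $f$ and $s$ be as in that lemma. Since $\nu(J)=\nu(H)-1$, we have $r(J)=dn-D-|C|+1$, that is,
$$|C|=d|Z|+f+1.\tag{4}$$
As $f\ge0$, this shows that no proper subset of $Z$ is a pendant set with class $C$.

Fix $\omega^1\in S-S_C$. For every $\omega^0\in S_C$, the kernel of the form $\Omega^0$ on $\mathbb R^V/\mathcal A$ has dimension at least $|Z|+s$. Hence $P(\omega^0+t\omega^1)$ is divisible by $t^{|Z|+s}$. It follows that $m(C)\ge|Z|+s$. By (4),
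$$\sigma(C)=d\big(m(C)-|Z|-s\big)+(ds-f),$$
and by Lemma 4.1 both terms are non-negative.

Suppose that (iii) fails. Then $m(C)=|Z|+s$ and $ds-f<\lfloor d/2\rfloor$. Lemma 4.1 now gives $f\le ds-f<\lfloor d/2\rfloor$, so $ds<d$. Therefore $s=f=0$, $m(C)=|Z|$ and $|C|=d|Z|+1$.

If $Z=\emptyset$, then $C$ is a single edge and $\ker\Omega=\mathcal A$. So (i) holds by Theorem 2.2.

Let $Z\ne\emptyset$. We have $E_H(Z)\subseteq C$. Lemma 2.4, applied to each component of $H[Z]$, shows that $H[Z]$ is connected and that $E_H(Z)=C$.

It remains to show that $\Omega^1[Z,Z]$ is non-singular. As a basis of $\mathbb R^V/\mathcal A$, take the indicator vectors of the vertices in $Z\cup V'$, where $V'$ is obtained from $V-Z$ by omitting $d+1$ vertices. For $\omega^0\in S_C$, the rows and columns of $\Omega^0$ indexed by $Z$ are zero. Hence
$$P(\omega^0+t\omega^1)=t^{|Z|}\big(\det\Omega^1[Z,Z]\,\det\Omega^0[V',V']+O(t)\big).$$
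If $\Omega^1[Z,Z]$ were singular, this would give $m(C)>|Z|$. So $Z$ is pendant and (ii) holds. ∎

We can now sharpen [10, Theorem 3.1] and its $d$-dimensional version in [7].

**Corollary 4.3.** A minimally globally rigid graph on $n\ge d+2$ vertices has either exactly $dn-D+1$ edges or at most $(d+1)(n-d-1)$ edges.

*Proof.* The first case is $\nu(H)=1$, so let $\nu(H)\ge2$. By minimality and Theorem 2.2, $P$ vanishes on every $S_C$. So $m(C)\ge1$ for every class, and $\kappa\le n-d-1$. Since the slacks are non-negative, (3) gives $\nu(H)\le n-d-1-D$. Now use (1). ∎

For $n>\binom{d+2}2$ the second bound is attained by $K_{d+1,n-d-1}$, see [7].

### 4.2 Pendant sets and 1-extensions

The next lemma extends the fact that a 1-extension does not increase the nullity. Its proof uses rubber band embeddings in the manner of Tutte [15].

**Lemma 4.4.** Let $Z$ be a pendant set of $H$, and let $x,y\in N_H(Z)$ be distinct. Let $J$ be a graph on a subset of $V$, possibly with parallel edges, such that $E_J(Z)=E_H(Z)$. Then $\nu(J)\le\nu(J-Z+xy)$.

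*Proof.* Since $e_H(Z)=d|Z|+1$, we have to prove that
$$r(J)\ge d|Z|+r(J-Z+xy).\tag{5}$$
Let $L$ be the row space of $R(J-Z,p)$.

Call a weighting $\alpha$ of $E_H(Z)$ *admissible* if the $Z\times Z$ block of its Laplacian is non-singular. In this case there is a unique placement $p^\alpha$ that agrees with $p$ outside $Z$ and puts $\alpha$ in equilibrium at every vertex of $Z$. Let $\ell(\alpha)$ be the combination, with coefficients $\alpha$, of the rows of $E_H(Z)$ in $R(J,p^\alpha)$. This vector is zero in the columns of $Z$. Both $p^\alpha$ and $\ell(\alpha)$ are rational functions of $\alpha$, defined at all admissible weightings.

As $Z$ is pendant, some stress of $H$ restricts to an admissible weighting $\alpha_0$, and $p^{\alpha_0}=p$. By Lemma 2.4, the columns of $Z$ in $R(J,p^\alpha)$ are independent for all $\alpha$ near $\alpha_0$. For these $\alpha$,
$$r(J)\ge\operatorname{rank}R(J,p^\alpha)\ge d|Z|+\dim\big(L+\mathbb R\,\ell(\alpha)\big).$$
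If $\ell(\alpha)\notin L$ for one of them, then (5) follows.

Otherwise $\ell(\alpha)\in L$ on an open set, and hence for every admissible $\alpha$. Take a spanning tree of $H[Z]$, together with an edge from $Z$ to $x$ and an edge from $Z$ to $y$. Let $\alpha$ be $1$ on this tree and $0$ elsewhere. The $Z\times Z$ block is positive definite, so $\alpha$ is admissible.

Suppose that the $xy$-path of the tree has $j$ edges. Then $p^\alpha$ spaces its vertices evenly between $p_x$ and $p_y$, and gives length zero to all other tree edges. So $\ell(\alpha)=R_{xy}/j$, and $R_{xy}\in L$. Thus $r(J-Z+xy)=\dim L$, and (5) follows again. ∎

## 5 Minimum size globally rigid spanning subgraphs

Our algorithm protects a set of $O(n)$ edges from deletion. These edges are chosen so that the pendant sets of the output add little more to its nullity than is unavoidable. The first ingredient is a variant of an argument of Win [16], made algorithmic by Fürer and Raghavachari [5].

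**Lemma 5.1.** Given a graph $G$ and an integer $k\ge2$, we can find in polynomial time a spanning forest $F$ of maximum degree at most $k$, and a set $Y$ of vertices of degree $k$ in $F$, such that the components of $F-Y$ and $G-Y$ have the same vertex sets.

*Proof.* Start with the forest without edges and work in phases. At the start of a phase, let $Y$ be the set of all vertices of degree $k$ in $F$. For each component $X$ of $F-Y$ and each $x\in X$, we maintain a spanning tree $T_x$ of $G[X]$ with the following property: replacing $F[X]$ by $T_x$ keeps all degrees at most $k$ and leaves $x$ with degree less than $k$. Initially $T_x=F[X]$.

If no edge of $G$ joins two components of $F-Y$, we stop. Otherwise let $uv$ join the components $X$ and $X'$. Let $F'$ be obtained from $F$ by replacing $F[X]$ and $F[X']$ by $T_u$ and $T_v$, and adding $uv$. It has maximum degree at most $k$.

If $u$ and $v$ lie in different components of $F$, then $F'$ is a larger forest, and we start a new phase with it.

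Otherwise we keep $F$ and remove from $Y$ all vertices of the $uv$-path $Q$ of $F$. At least one vertex leaves $Y$, and a new component $X^*\supseteq V(Q)$ of $F-Y$ is formed. For each vertex $y$ that left $Y$, let $T_y$ be $F'[X^*]$ minus an edge of $Q$ incident with $y$. For every other vertex of $X^*$, extend its old tree by the edges of $F[X^*]$ not inside its old component. This restores the required property.

There are at most $n$ phases, each with at most $n$ steps. ∎

A tree on $n'\ge2$ vertices satisfies $\sum_v(\deg(v)-1)=n'-2$. Hence $|Y|\le n/(k-1)$. Note also that if $Y\ne\emptyset$, then $G-Y$ has at least two components.

The input of the following algorithm is an integer $d\ge8$ and a graph $G$ on $n\ge d+2$ vertices that is globally rigid in $\mathbb R^d$. We put $k=\lfloor d/2\rfloor-2$.

**Algorithm MinSizeGlobRig**

(i) Find $F$ and $Y$ as in Lemma 5.1. Let $X_1,\dots,X_q$ be the components of $G-Y$.

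(ii) If $Y\ne\emptyset$, choose two distinct vertices $x_i,y_i\in N_G(X_i)$ for each $i$, so that the graph $B$ with the $q$ (possibly parallel) edges $x_iy_i$ has maximum rank. If $Y=\emptyset$, let $B$ have no edges.

(iii) Let $F_0$ consist of the edges of $F-Y$ and, if $Y\neq\emptyset$, of one edge of $G$ from $X_i$ to $x_i$ and one from $X_i$ to $y_i$, for each $i$.

(iv) Starting from $G$, examine the edges outside $F_0$ one by one, and delete an edge whenever the remaining graph is globally rigid. Output the resulting graph $H$.

If $Y\ne\emptyset$, then each $N_G(X_i)$ separates $G$, so it has at least $d+1$ vertices. Step (ii) is an instance of matroid intersection [14]. Thus the algorithm runs in polynomial time.

The graph $B$ provides our lower bound on the optimum.

**Lemma 5.2.** Every redundantly rigid spanning subgraph $H^*$ of $G$ satisfies $\nu(H^*)\ge\nu(B)$.

*Proof.* We may assume that $Y\ne\emptyset$. For $I\subseteq\{1,\dots,q\}$, let $K_I$ be the union of the complete graphs on the sets $N_G(X_i)$, $i\in I$. Rado's theorem on independent transversals [14] states that $r(B)=\min_I\,(q-|I|+r(K_I))$. So $\nu(B)=|I|-r(K_I)$ for some $I$.

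Let $X=\bigcup_{i\in I}X_i$. Lemma 2.4, applied to each $X_i$, gives $e_{H^*}(X)\ge d|X|+|I|$. These edges lie in the union of the complete graphs on $X_i\cup N_G(X_i)$, $i\in I$. Enlarging a complete graph by one vertex raises its rank by at most $d$. By submodularity, the union therefore has rank at most $r(K_I)+d|X|$. Thus $E_{H^*}(X)$ already has nullity at least $|I|-r(K_I)$. ∎

**Lemma 5.3.** The output $H$ satisfies $\nu(H)=1$ or
$$\nu(H)\le\nu(B)+\frac{3n-D}{k-1}.$$

*Proof.* Suppose that $\nu(H)\ge2$. Call an edge *free* if it forms a class as in Lemma 4.2(i). By step (iv), every free edge belongs to $F_0$. No free edge is incident with a pendant set. Call a class *exceptional* if it satisfies neither (i) nor (ii) of Lemma 4.2, and let $b$ be the number of exceptional classes.

We first bound $b$. The edges of $F_0$ can be assigned to their end-vertices so that each vertex receives at most two. To see this, root each tree $F[X_i]$, at the end of the edge to $x_i$ if there is one. Assign each tree edge to its end farther from the root, and each edge to $x_i$ or $y_i$ to its end in $X_i$. Vertices of pendant sets receive no free edges, so the number of free edges plus the number of pendant sets is at most $2n$. Hence $\kappa\le2n+b$. Lemma 4.2 and (3) give $b\lfloor d/2\rfloor\le2n+b-D$, that is,
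$$0\le b\le\frac{2n-D}{k+1}.\tag{6}$$

Let $\mathcal Z$ be the family of pendant sets disjoint from $Y$. Let $H_0$ consist of the free edges and the classes $E_H(Z)$, $Z\in\mathcal Z$. At most $b+|Y|$ classes are missing from $H_0$, and deleting a class imposes one linear condition on the stresses. Therefore
$$\nu(H)\le\nu(H_0)+b+|Y|.$$
In view of (6) and $|Y|\le n/(k-1)$, it remains to show that $\nu(H_0)\le\nu(B)$.

We do this by replacing each $Z\in\mathcal Z$ with an edge between two of its neighbours. Being connected, $Z$ lies in some $X_i$. If $Z=X_i$, then $Y\ne\emptyset$ and $x_i,y_i\in N_H(Z)$, because $F_0\subseteq E(H)$. In this case we use the edge $x_iy_i$.

If $Z\ne X_i$, choose an edge of the tree $F[X_i]$ from $Z$ to a vertex $h\in X_i-Z$, and call $h$ the *hub* of $Z$. For a vertex $h\notin Y$, let $a_h$ be the number of sets with hub $h$, and let $f_h$ be the number of free edges at $h$. These sets and edges correspond to distinct edges of $F_0$ at $h$, so
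$$a_h+f_h\le k+2\le d/2.\tag{7}$$

The *candidates* of a set $Z$ with hub $h$ are the pairs $hw$, with $w\in N_H(Z)-h$, that are not free edges. Since $H$ is $(d+1)$-connected and $|V-Z|\ge d+2$, we have $|N_H(Z)|\ge d+1$. So $Z$ has at least $d-f_h\ge2a_h$ candidates. A pair contains at most two hubs. Hence a family of sets with hub set $Q$ has at least $\sum_{h\in Q}a_h$ candidates in total, which is at least the size of the family. By Hall's theorem we can give distinct candidates to all sets that have a hub.

Now replace the members of $\mathcal Z$ by their chosen edges, one at a time. No new edge meets a pendant set, so Lemma 4.4 applies at each step. The final graph $J$ satisfies $\nu(H_0)\le\nu(J)$. Its edges inside $Y$ form a subgraph of $B$. Its other edges are pairwise non-parallel. Assign each of them to an end outside $Y$, using the hub in the case of a candidate. By (7), each vertex receives at most $d/2$ edges.

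Take any stress of $J$, and let $W$ be the set of vertices outside $Y$ that meet its support. Each of them meets the support in at least $d+1$ edges, so at least $(d+1)|W|/2$ edges of the support have an end in $W$. All these edges are assigned to vertices of $W$, so there are at most $d|W|/2$ of them. Hence $W=\emptyset$. Every stress of $J$ is thus supported on $B$, and $\nu(J)\le\nu(B)$. ∎

Let OPT denote the minimum size of a globally rigid spanning subgraph of $G$.

**Theorem 5.4.** For $d\ge8$, Algorithm MinSizeGlobRig is a randomized polynomial time algorithm whose output is globally rigid and satisfies
$$|E(H)|\le\mathrm{OPT}+\frac{6n}{d-7}\qquad\text{and}\qquad|E(H)|\le\Big(1+\frac6{d(d-7)}\Big)\mathrm{OPT}.$$

*Proof.* If $\nu(H)=1$, then $H$ is optimal. Otherwise we use (1), Lemmas 5.2 and 5.3, and $k-1\ge(d-7)/2$ to obtain
$$|E(H)|-\mathrm{OPT}\le\frac{2(3n-D)}{d-7}.$$
This gives the first bound. The second follows from $3n-D\le\frac3d(dn-D)\le\frac3d\,\mathrm{OPT}$. ∎

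We can now state our main result.

**Theorem 5.5.** There is an absolute constant $c>0$ such that, for every fixed $d\ge2$, the minimum size globally rigid spanning subgraph problem in $\mathbb R^d$

(i) is NP-hard to approximate within $1+c/d^2$, and

(ii) has a randomized polynomial time $(1+13/d^2)$-approximation algorithm.

*Proof.* Part (i) is Theorem 3.3. For $d\ge13$, part (ii) follows from Theorem 5.4, since $\frac6{d(d-7)}\le\frac{13}{d^2}$. For $d<13$, delete edges greedily. By Corollary 4.3, the result is optimal or has at most $(d+1)(n-d-1)\le(1+\frac1d)(dn-D)$ edges, and $\frac1d\le\frac{13}{d^2}$. ∎

## 6 Concluding remarks

Unless NP = RP, Theorems 3.4 and 5.5 show that in high dimensions the metric version is strictly harder to approximate than the minimum size version. We have not proved a matching upper bound for the metric version.

The constant $c$ is inherited from Theorem 3.1, and we have made no attempt to optimize it. In particular, our results do not determine the exact threshold in the plane or in any other fixed dimension.

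Lemma 5.2 uses only redundant rigidity. So when the input graph is globally rigid, Theorem 5.4 also holds with OPT replaced by the minimum size of a redundantly rigid spanning subgraph. We leave open whether the ratio $1+O(1/d^2)$ can be achieved for all redundantly rigid input graphs.
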